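# Multiclass Weak Learning Does Not Reduce to Binary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Brukhim, Daniely, Mansour and Moran showed that the best accuracy attainable on a weakly learnable multiclass problem is $1/k$, where $k$ is its optimal list size. We ask whether these levels of accuracy can be reached through ordinary classification, and show that in general they cannot. For every $q\ge3$ there is a partial class with $q$ labels that is learnable with accuracy $1/2$ from one example, and on which no reduction to PAC learning beats random guessing. The reduction may be adaptive and randomized, re-encode the data over any domain, pass hints, and aggregate arbitrarily.

More generally, we classify all learning tasks with finitely many labels and predictions: one task reduces to another if and only if its Helly number is no larger. Hence every such task is equivalent to $k$-list learning for exactly one $k$. We also obtain a weakly learnable total class for which no weak learner can draw its hypotheses from a learnable base class.

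## 1 Introduction

Multiclass learning is often carried out through binary learning. One-versus-all, all-pairs, output codes and many boosting algorithms turn a multiclass problem into binary ones and combine the solutions [2, 5]. For strong learning with finitely many labels nothing is lost, since a class is PAC learnable exactly when its restrictions to pairs of labels are.

Weak learning is more delicate. Brukhim, Daniely, Mansour and Moran [9] proved that the optimal accuracy $\gamma(\mathcal H)$ of a list learnable class and its optimal list size $k(\mathcal H)$ satisfy $\gamma(\mathcal H)\,k(\mathcal H)=1$. Below strong learnability there is therefore a ladder of accuracies $1/2,1/3,\dots$, and boosting cannot move a class up this ladder.

This does not say whether the lower rungs involve a new kind of learning. The simplest class on rung $k$ takes $k$ functions from a learnable class and lets the label follow any one of them at each point. Weak learning then amounts to ordinary learning of one of the functions. Formulations of boosting through a simple base class [10, 21] start from a similar picture. The same ladder occurs in identification in the limit [24], and there the picture is a theorem: a collection is $k$-list identifiable exactly when it is a union of $k$ identifiable collections [12].

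**Irreducibility.** We show that in the PAC model every rung is new. Learning with lists of size $k$ cannot be reduced to learning with lists of size $k-1$. This remains true if the reduction knows the data distribution, invents its own auxiliary classes and domains, and uses earlier answers as hints, as the recursive booster of [9] does.

**A complete hierarchy.** Conversely, there are no other rungs. Every loss on finitely many labels and predictions, at every nontrivial target level, is equivalent to list learning with one particular list size. That size can be read off the loss matrix.

### 1.1 Main result

Our contributions are the following.

1. **A classification of learning tasks.** We determine exactly when one task reduces to another (Theorem 1). The main step is a lower bound showing that reductions to a lower rung can be no better than guessing (Theorem 2).
2. **Applications to weak and list PAC learning.** Weak learning with accuracy $\gamma$ reduces to binary classification if and only if $\gamma>1/2$. Moreover, weak learnability does not imply the existence of a learnable base class (Theorem 3).

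**Definition 1 (Task and degree).** A *task* $\mathcal T=(\mathcal Y,\hat{\mathcal Y},w,\theta)$ consists of finite sets of labels and predictions, a loss $w:\hat{\mathcal Y}\times\mathcal Y\to[0,1]$, and a level $\theta$. We extend $w$ linearly to randomized predictions. A set $K\subseteq\mathcal Y$ is *feasible* if some $a\in\Delta(\hat{\mathcal Y})$ has $w(a,y)\le\theta$ for all $y\in K$. To exclude trivial tasks, we require that singletons are feasible and $\mathcal Y$ is not. The *degree* of $\mathcal T$ is
$$\deg\mathcal T=\max\{|K|:K\text{ is an inclusion-minimal infeasible set}\}-1 .$$

Thus $\deg\mathcal T+1$ is the Helly number of the sets $\{a:w(a,y)\le\theta\}$. Here are three examples on $q$ labels.

- *PAC learning* has the 0–1 loss and $\theta=0$. Its degree is $1$.
- *$k$-list learning*, for $k<q$, has $k$-sets as predictions, loss $\mathbb 1[y\notin a]$ and $\theta=0$. Its degree is $k$.
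- *Weak learning with accuracy $\gamma>1/q$* has the 0–1 loss and $\theta=1-\gamma$. Its degree is $\lfloor1/\gamma\rfloor$.

A *concept* is a subset of $\mathcal X\times\mathcal Y$. This covers total functions, partial functions [3] and list concepts [18]. All data distributions are discrete. A distribution is *realizable* by a class if its support lies in one of the concepts. A *predictor* is a map $h:\mathcal X\to\Delta(\hat{\mathcal Y})$, and its loss on $\mathcal D$ is $\mathbb E_{\mathcal D}\,w(h(x),y)$. A class is *learnable for $\mathcal T$ with sample complexity $m(\cdot)$* if, for every $\alpha>0$, some rule that receives $m(\alpha)$ examples has expected loss at most $\theta+\alpha$ on every realizable distribution.

**Definition 2 (Reduction).** A *reduction to* $\mathcal T'=(\mathcal Y',\hat{\mathcal Y}',w',\theta')$ has parameters $R\in\mathbb N$, $\alpha>0$ and functions $m(\cdot)$, $S(\cdot)$. On an input distribution $\mathcal D$, it does the following in rounds $t=1,\dots,R$.

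1. From the earlier answers $g_1,\dots,g_{t-1}$ it chooses a domain $\mathcal Z_t$ and a class $\mathcal B_t$ over it. The class must be learnable for $\mathcal T'$ with sample complexity $m(\cdot)$.
2. From $\mathcal D$ and the earlier answers it chooses a *query*, which is a distribution $P_t$ on $\mathcal Z_t\times\mathcal Y'$. The query is *legal* if it is $\mathcal B_t$-realizable and, when $\mathcal D$ has $n<\infty$ atoms, it has at most $S(n)$ atoms.
3. It receives an arbitrary predictor $g_t$ with loss at most $\theta'+\alpha$ on $P_t$.

Finally it outputs a predictor on $\mathcal X$ determined by $g_1,\dots,g_R$. It *achieves loss $\lambda$ on $\mathcal D$* if, for all possible answers, its queries are legal and its output has loss at most $\lambda$ on $\mathcal D$. A *randomized* reduction is a distribution over reductions with common parameters.

We say that $\mathcal T$ *reduces to* $\mathcal T'$ if, for every class learnable for $\mathcal T$ and every $\epsilon>0$, some reduction to $\mathcal T'$ achieves loss $\theta+\epsilon$ on all realizable distributions.

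The definition permits reweighting, relabeling, feature maps, examples built from tuples of examples, hints, and any aggregation rule. It places no limit on computation.

Two of its restrictions are unavoidable. If the output could depend on the data directly, the reduction could simply learn by itself. If $\mathcal Y'$ were infinite, one constant function could spell out the solution. The bound $S$ is a technical restriction. It may grow arbitrarily fast, and it holds whenever each auxiliary example is built from boundedly many examples and coin tosses.

**Theorem 1 (Classification).** *A task $\mathcal T$ reduces to a task $\mathcal T'$ if and only if $\deg\mathcal T\le\deg\mathcal T'$. The impossibility also holds for randomized reductions with any fixed positive success probability.*

### 1.2 Related work

List learning was introduced in [8] and characterized in [11]; see [23] for its sample complexity. Bressan et al. [7] extended the thresholds of [9] to cost-sensitive losses, through values of games on subsets of labels. Our feasible sets come from their work, and Lemmas 1 and 2 are versions of the boosting arguments in [7, 9]. Those papers compare guarantees on one fixed class, whereas a reduction may change the class.

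Reductions between learning problems were studied in [5, 25], among others. Definition 2 is an adaptive, distribution-dependent extension of the exact reductions of Chornomaz, Moran and Waknine [13]. They prove dimension lower bounds for reducing classification to convex optimization. Here the obstruction is to the existence of a reduction with any finite parameters.

Alon et al. [3] and Hanneke, Moran and Waknine [18] construct learnable partial classes that cannot be covered by small families of total functions or total lists; see also [6]. Those results do not give our separation, since our auxiliary classes may themselves be partial.

Using Ramsey's theorem to put an algorithm in canonical form goes back at least to Yao [26], and appears in learning theory in [4]. We use the structural Ramsey theorem of [1, 22].

## 2 Warmup: a class that is learnable from one example

Recall why strong learning reduces to binary learning. For each pair of labels, learn to separate the examples that carry them. At a test point each classifier eliminates one label, so at most one label survives. With high probability the correct label is never eliminated. The argument works because a conflict among labels is always witnessed by two of them.

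For lists of size two, conflicts involve three labels. The following class exploits this.

**Definition 3 (The class $\mathcal H_{q,k}$).** Let $2\le k<q$ and $\mathcal X=\mathbb N$. Assign to each unordered pair of points a $k$-set $\phi(x,x')\subseteq[q]$, so that every finite assignment occurs on some subset of $\mathcal X$. A uniformly random assignment has this property almost surely. The class $\mathcal H_{q,k}$ consists of all partial functions $h$ with finite domain such that
$$h(x),h(x')\in\phi(x,x')\qquad\text{for all distinct }x,x'\text{ in the domain of }h .$$

Given one example $(x_1,y_1)$, predict the list $\{y_1\}$ at $x_1$ and the list $\phi(x_1,x)$ at every other $x$. This learner never errs, and a random label from its list has accuracy at least $1/k$.

On the other hand, there are arbitrarily large sets on which $\phi$ is a constant $K$, and there every labeling by $K$ is realizable. So none of the all-pairs problems is learnable.

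Ruling out every other reduction is harder, because a single binary query can carry an unbounded amount of information. For instance, encode a long string as a root-to-leaf path in a binary tree, and label each node on the path by the next bit. These partial concepts have VC dimension one. Yet any accurate answer excludes all but an exponentially small fraction of the strings. So it is not enough to bound the number of bits that reach the output.

## 3 Reduction results

We first pass from losses to lists. A *list function* for a task is a map $\mu$ whose values are feasible sets. Its *error* on $P$ is $P[y\notin\mu(x)]$. A list function with error $\eta$ gives a predictor with loss at most $\theta+\eta$, by playing a witness for the feasibility of $\mu(x)$. The next two lemmas give the converse. They are proved in Appendix A.

**Lemma 1 (Boosting to lists).** *For every task there is $\alpha_0>0$ with the following property. Let $P$ be a distribution and let $g_1,\dots,g_T$ be predictors. Suppose each $g_t$ has loss at most $\theta+\alpha_0$ on*
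$$P_t(x,y)\propto P(x,y)\exp\Big(4\alpha_0\sum_{t'<t}w(g_{t'}(x),y)\Big).$$
*Then $\mu(x)=\{y:\frac1T\sum_t w(g_t(x),y)\le\theta+2\alpha_0\}$ is a list function with error at most $e^{-2\alpha_0^2T}$ on $P$.*

**Lemma 2 (List learner).** *Let $\mathcal B$ be learnable for $\mathcal T$ with sample complexity $m(\cdot)$, and let $\eta>0$. Some rule maps $d$ examples to a list function and has expected error at most $\eta$ on every realizable distribution. Here $d$ depends only on $\mathcal T$, $m$ and $\eta$. Moreover, the labels that a concept of $\mathcal B$ assigns to any one point form a feasible set.*

The positive half of Theorem 1 generalizes all-pairs, using label elimination as in [9]. Suppose $\deg\mathcal T\le\deg\mathcal T'$, and let $K'$ be a largest minimal infeasible set of $\mathcal T'$. For each minimal infeasible set $K$ of $\mathcal T$, fix a surjection $f_K:K'\to K$.

> **Algorithm 1: Reduction by elimination**
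>
> **Given:** a class $\mathcal H$, a realizable distribution $\mathcal D$, and $\eta>0$.
>
> For each minimal infeasible set $K$ of $\mathcal T$:
>
> 1. Let $\mathcal B_K$ consist of the concepts $\{(x,y')\in\mathcal X\times K':(x,f_K(y'))\in C\}$, for $C\in\mathcal H$.
> 2. Define $P_K$ by drawing $(x,y)\sim\mathcal D$ conditioned on $y\in K$, and replacing $y$ by a uniform element of $f_K^{-1}(y)$.
> 3. Query the reweightings of Lemma 1 to obtain a list function $\mu_K$ for $\mathcal T'$ with error at most $\eta$ on $P_K$.
> 4. At each $x$, pick $y'\in K'\setminus\mu_K(x)$ and eliminate the label $f_K(y')$.
>
> **Output:** the list of labels that were not eliminated.

If $\mathcal D[y\in K]=0$, any legal query may replace $P_K$. If this holds for every realizable $\mathcal D$, we eliminate a fixed label of $K$ without a query.

The negative half is the following theorem, proved in Section 5.

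**Theorem 2 (No better than guessing).** *Let $2\le k<q$. Let $w:\hat{\mathcal Y}\times[q]\to[0,1]$ be a loss with $\hat{\mathcal Y}$ finite, let $p$ be a distribution on $[q]$, and put*
$$w^*=\min_{a\in\hat{\mathcal Y}}\mathbb E_{y\sim p}\,w(a,y).$$
*For every randomized reduction to a task of degree less than $k$, and all $\epsilon,\beta\in(0,1)$, there is an $\mathcal H_{q,k}$-realizable distribution on which it achieves loss $w^*-\epsilon$ with probability less than $\beta$.*

For the 0–1 loss and uniform $p$, no such reduction guarantees accuracy $1/q+\epsilon$, although a single example gives accuracy $1/k$.

*Proof of Theorem 1.* Suppose $\deg\mathcal T\le\deg\mathcal T'$ and $\mathcal H$ is learnable for $\mathcal T$. To learn $\mathcal B_K$, map the labels through $f_K$ and apply Lemma 2 to get a list function $\mu$. Since $\mu(x)\not\supseteq K$, the set $f_K^{-1}(\mu(x)\cap K)$ is a proper subset of $K'$. It is therefore feasible for $\mathcal T'$, and it has the same error as $\mu$. So Algorithm 1 is a reduction, with $S(n)=|K'|n$.

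If step 4 eliminates the true label of an example, then $\mu_K$ errs on its relabeled version with probability at least $1/|K'|$. Hence the true label is eliminated with probability at most $2^{|\mathcal Y|}|K'|\eta$ in total. The surviving labels contain no minimal infeasible set, so they form a feasible set. Taking $\eta$ small gives loss at most $\theta+\epsilon$.

Now suppose $k=\deg\mathcal T>\deg\mathcal T'\ge1$. Identify a largest minimal infeasible set of $\mathcal T$ with $[q]$, where $q=k+1$. All its $k$-subsets are feasible, so $\mathcal H_{q,k}$ is learnable for $\mathcal T$. Since $[q]$ is infeasible, the minimax theorem gives $p$ with $w^*>\theta$. Apply Theorem 2 with $\epsilon=(w^*-\theta)/2$. ∎

## 4 Applications to weak and list PAC learning

The first application shows that the thresholds of [9] are also the thresholds for reducibility.

**Corollary 1.** *Every task is equivalent to $k$-list learning for exactly one $k$. For nontrivial accuracies, weak learning with accuracy $\gamma$ reduces to weak learning with accuracy $\gamma'$ if and only if $\lfloor1/\gamma\rfloor\le\lfloor1/\gamma'\rfloor$, whatever the two numbers of labels.*

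The classification also applies to regression. Let $\mathcal Y\subset\mathbb R^d$ be finite, and ask for a prediction within distance $r$ of the label. Only finitely many predictions are distinguished by this loss. In the maximum norm the degree is $1$, so the task reduces to binary classification. In the Euclidean norm the degree is at most $d$, by Helly's theorem. It equals $d$ when $\mathcal Y$ is the vertex set of a regular simplex and $r$ is the circumradius of a facet. So Euclidean regression to a fixed tolerance in dimension $d\geq2$ does not, in general, reduce to dimension $d-1$.

The class $\mathcal H_{q,k}$ is partial. There are two ways to make it total. The first keeps the label set finite and costs one in the list size.

**Corollary 2.** *For every $q\ge3$ there is a total class $\mathcal H\subseteq\{0,\dots,q\}^{\mathcal X}$ with $\gamma(\mathcal H)\ge1/3$ on which no reduction to PAC learning guarantees an accuracy above $1/q$.*

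*Proof.* Extend each concept of $\mathcal H_{q,2}$ by the label $0$. Run the learner of Section 2 on the first example with a nonzero label, and add $0$ to every list. If there is no such example, output $\{0\}$. When nonzero labels have mass $\rho$, the expected error from $m$ examples is at most $\rho(1-\rho)^m\le1/m$. So $\mathcal H$ is 3-list learnable, and $\gamma(\mathcal H)\ge1/3$ by [9, Theorem 3]. The distributions in Theorem 2 remain realizable. ∎

### 4.1 Weak learners without base classes

The second way uses countably many labels and keeps the list size. In binary classification, a weakly learnable class always has a weak learner whose outputs lie in a learnable class, namely the class itself. In the multiclass setting there may be no such class, however small the required accuracy.

**Theorem 3 (No base class).** *For every $k\ge2$ there is a total class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, with $\mathcal X,\mathcal Y$ countable and $\gamma(\mathcal H)=1/k$, that has the following property. For every $(k-1)$-list learnable $\mathcal B\subseteq\mathcal Y^{\mathcal X}$ and every $\gamma>0$, there is an $\mathcal H$-realizable distribution on which all members of $\mathcal B$ have accuracy below $\gamma$.*

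*Proof.* Place the classes $\mathcal H_{q,k}$, $q>k$, on disjoint domains $\mathcal X_q$. Extend each concept $h$ to the union by a private label $\star_h$, a device from [14]. A learner that sees $\star_h$ knows the target. Otherwise it uses its first example as in Section 2. As above, its expected error is at most $1/m$. So $\mathcal H$ is $k$-list learnable.

Suppose that on every realizable $\mathcal D$ some $b\in\mathcal B$ has accuracy at least $\gamma$. Fix $q$. The intersections of the members of $\mathcal B$ with $\mathcal X_q\times[q]$ form a $(k-1)$-list learnable class. Given an $\mathcal H_{q,k}$-realizable $\mathcal D$, query $\mathcal D$ conditioned on $b(x)=y$, with $\alpha=1/2$. Then predict a random member of the returned list. This reduction has accuracy at least $\gamma/(2k-2)$, which contradicts Theorem 2 for large $q$.

Taking $\mathcal B=\mathcal H$ shows that $k(\mathcal H)=k$. Hence $\gamma(\mathcal H)=1/k$ by [9, Theorem 3]. ∎

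In particular, there are no PAC learnable classes $\mathcal B_1,\dots,\mathcal B_r$ such that each $h\in\mathcal H$ has $b_j\in\mathcal B_j$ with $h(x)\in\{b_1(x),\dots,b_r(x)\}$ for all $x$. Their union would be learnable and would always contain a function of accuracy at least $1/r$. So this PAC analogue of the decomposition theorem of [12] fails, for any finite number of parts.

## 5 Irreducibility via Ramsey theory

This section proves Theorem 2. Fix $q,k,w,p,\epsilon,\beta$, a task $\mathcal T'$ of degree less than $k$, and the parameters $R,\alpha,m,S$.

We remove the rounds one at a time. In each round we find a single answer that is valid for a whole family of inputs, and this family is still hard for the remaining rounds. The four lemmas below are proved in Appendix B.

### 5.1 The hard inputs

**Positions and types.** Let $L=\binom qk$. The *positions* are the points of the grid $\Omega=[s]^L$, where $s\ge2$ is chosen later. Put $n=s^L$. Identify the $L$ directions with the $k$-subsets of $[q]$, and write $K_A$ for the direction of an axis-parallel line $A$. There are $Ln/s$ lines, and each position lies on one line of each direction. A set of two or more pairwise collinear positions lies on a unique line.

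We use a set $V$ of $M$ *types*. Each type $v$ comes with a labeling $v:\Omega\to[q]$. For a line $A$, put
$$A_v=\{i\in A:v(i)\in K_A\}.$$

**States.** A *state of width $N$* is a pair $\sigma=(J,\psi)$, where $J\subseteq V$ and $\psi_A:J\to[N]$ for each line $A$. It records which types remain and what has been given away about them on each line. For distinct positions $i,j$, define
$$\psi_i(v)=(\psi_A(v))_{A\ni i}\in[N]^L,\qquad
\chi_v(i,j)=\begin{cases}\psi_A(v)&\text{if }i,j\in A_v\text{ for some line }A,\\ v&\text{otherwise.}\end{cases}$$

**Graphs and targets.** A *$\sigma$-graph* is a finite set of vertices. Each vertex has a position and a *sort* in $[N]^L$. Each pair of vertices in different positions has a *color* in $J\sqcup[N]$. Embeddings are injections that preserve these data. When we take disjoint unions, the new pairs are colored arbitrarily.

A *target of type $v\in J$* is a choice $F$ of one vertex $F(i)$ in each position $i$, such that $F(i)$ has sort $\psi_i(v)$ and $\{F(i),F(j)\}$ has color $\chi_v(i,j)$. Its type is unique, since it is the color of any non-collinear pair. Let $\mathcal D_F$ be the uniform distribution on $\{(F(i),v(i)):i\in\Omega\}$.

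A state $\sigma$ is *$r$-hard* if there is a $\sigma$-graph, called a *witness*, on which no deterministic $r$-round reduction with parameters $\alpha,m,S$ achieves loss $w^*-\epsilon$ on $\mathcal D_F$ for all targets $F$.

### 5.2 Four lemmas

The first lemma starts the induction. There are far fewer lines than positions, so a state says little about the labels.

**Lemma 3 (Balanced types).** *Let $M_0(N)=\lceil4N^L|\hat{\mathcal Y}|/\epsilon^2\rceil$. For every $M$ one can choose $s$ and the $M$ labelings so that every state $(J,\psi)$ of any width $N$ with $|J|\ge M_0(N)$ is $0$-hard.*

The second lemma handles arbitrary auxiliary domains. On a suitable subgraph, each auxiliary point acts as a name for a set of vertices. It is a canonical Ramsey statement in the style of Erdős and Rado [16].

**Lemma 4 (Kernels).** *For every $\sigma$-graph $G$ and integer $Q$ there is a $\sigma$-graph $G^*$ with the following property. Assign to each target $F$ of $G^*$ examples $(z_u(F),y_u(F))\in\mathcal Z\times\mathcal Y'$ for $u\in[Q]$, where $\mathcal Z$ is any set. Then there are an embedding of $G$ in $G^*$ and sets $\kappa(v,u)\subseteq\Omega$, called kernels, such that the targets of the embedded $G$ satisfy the following.*

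1. *The label $y_u(F)$ depends only on $u$ and the type $v$ of $F$. We write it as $y_u(v)$.*
2. *Suppose $F,F'$ have types $v,v'$ and $z_u(F)=z_{u'}(F')$. Then $\kappa(v,u)=\kappa(v',u')=:\kappa$, and $F,F'$ agree on $\kappa$. Moreover, $z_u(E)=z_{u'}(E')$ for all targets $E,E'$ of types $v,v'$ that agree on $\kappa$.*

The third lemma uses the learnability of the auxiliary class. It splits many types into few groups, so that each group can share an answer. Its bound does not depend on the number of indices. We write $|P|$ for the total mass of a measure.

**Lemma 5 (Grouping).** *For every $\eta\in(0,1)$ and $f:\mathbb N\to\mathbb N$ there is $M^*=M^*(\eta,f)$, depending also on $\mathcal T'$ and $m$, with the following property. Let $\mathcal B$ be learnable for $\mathcal T'$ with sample complexity $m(\cdot)$. Let $I,J$ be finite sets with $|J|\ge M^*$. For $v\in J$ and $A\in I$, let $P_{v,A}$ be a measure with finite support inside a concept of $\mathcal B$, and assume $\sum_A|P_{v,A}|\le1$ for each $v$.*

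*Then there are $N'\le M^*$, a set $J'\subseteq J$ with $|J'|\ge f(N')$, maps $\psi'_A:J'\to[N']$, and list functions $\mu_{A,c}$ for $c\in[N']$, such that*
$$\sum_{A\in I}P_{v,A}\big[y\notin\mu_{A,\psi'_A(v)}(z)\big]\le\eta\qquad\text{for all }v\in J'.$$

The last lemma is needed only for randomized reductions. Let $\sigma_J$ be the state of width $1$ on $J$.

**Lemma 6 (Density).** *Suppose a $\sigma_J$-graph $G_J$ is given for each $J\subseteq V$ with $|J|\ge\beta M$. There are a $\sigma_V$-graph $G$ and a distribution $\pi$ on its targets such that every set $W$ of targets with $\pi(W)\ge\beta$ contains all targets of some embedded $G_J$.*

### 5.3 Removing a round

Decreasing $\alpha$ only helps the reduction, so assume $\alpha\le1$. Define recursively
$$M_{r+1}(N)=M^*\Big(\frac{\alpha}{2L},\ N'\mapsto N'\,M_r(NN')\Big).$$
These numbers do not depend on $s$. Set $M=\lceil M_R(1)/\beta\rceil$. Then choose $s$ and the labelings by Lemma 3, and put $Q=\lceil2S(n)/\alpha\rceil$.

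**Proposition 1.** *Every state $(J,\psi)$ of width $N$ with $|J|\ge M_r(N)$ is $r$-hard.*

*Proof.* The case $r=0$ is Lemma 3. Assume the claim for $r$, and let $\sigma=(J,\psi)$ have width $N$ and $|J|\ge M_{r+1}(N)$.

**The witness.** Let $G$ be the disjoint union of two kinds of $\sigma$-graphs.

First, consider all states $(J^+,(\psi_A,\psi'_A)_A)$ of width $NN'$, where $J^+\subseteq J$, $\psi'_A:J^+\to[N']$, $N'\le M_{r+1}(N)$ and $|J^+|\ge M_r(NN')$. There are finitely many, and all are $r$-hard. For each of them include a witness, with the $\psi'$-components of its sorts and colors forgotten. Its targets remain targets of the same types.

Second, for each line $A$ include a *test graph*, containing a target $E_{v,A}$ for each $v\in J$. The test graph has one base vertex for each position of $A$ and each sort. For $i\in A_v$, let $E_{v,A}(i)$ be the base vertex in position $i$ with sort $\psi_i(v)$. All other vertices of $E_{v,A}$ are private to $v$. A pair of base vertices used by $v$ needs the color $\psi_A(v)$. This color is determined by their sorts, so the requirements are consistent. By construction,
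$$E_{v,A}(i)=E_{v',A}(i)\quad\text{whenever }i\in A_v\cap A_{v'}\text{ and }\psi_i(v)=\psi_i(v').\tag{1}$$
We also use an extra index $0$, and let $E_{v,0}$ be any target of type $v$ in $G$.

Let $G^*$ be given by Lemma 4. Suppose an $(r+1)$-round reduction achieves loss $w^*-\epsilon$ on all targets of $G^*$. We derive a contradiction.

**The first query.** The first class $\mathcal B$ does not depend on the input. Let $P_F$ be the first query on $\mathcal D_F$. It has at most $S(n)$ atoms. By rounding, it is within total variation distance $\alpha/2$ of the uniform distribution on a sequence $(z_u(F),y_u(F))_{u\in[Q]}$ from its support. We call the indices $u$ *slots*. Apply Lemma 4, and work inside the embedded $G$.

For a type $v$, say that slot $u$ *belongs to* the line $A$ if $\emptyset\ne\kappa(v,u)\subseteq A_v$. It belongs to the index $0$ if $\kappa(v,u)=\emptyset$. Each slot belongs to at most $L$ indices. For each index $A$, let $P_{v,A}$ put mass $1/(LQ)$ on $(z_u(E_{v,A}),y_u(v))$ for each slot $u$ that belongs to $A$. Its support lies in that of a legal query, and $\sum_A|P_{v,A}|\le1$.

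Lemma 5 now gives $N'$, $J'$, $\psi'$ and $\mu_{A,c}$. Let $J^+\subseteq J'$ be a largest set on which $\psi'_0$ is constant. Then $|J^+|\ge M_r(NN')$. So $\sigma^+=(J^+,(\psi_A,\psi'_A)_A)$ is one of the states considered above, and its witness $G^+$ lies in $G$. From now on, targets of $G^+$ are meant with respect to $\sigma^+$.

Call slot $u$ *good* for $v\in J^+$ if
$$y_u(v)\in\mu_{A,\psi'_A(v)}\big(z_u(E_{v,A})\big)\quad\text{for every index }A\text{ to which it belongs.}\tag{2}$$
For each $v$, at most $\frac{\alpha}{2L}\cdot LQ=\alpha Q/2$ slots are not good.

**A common answer.** For an auxiliary point $z$, let $\mu(z)$ be the set of all labels $y_u(v)$ such that $u$ is good for $v$ and $z_u(F)=z$ for some target $F$ of $G^+$ of type $v$. We claim that $\mu(z)$ is feasible.

Otherwise it contains a minimal infeasible set, whose size is $t\le\deg\mathcal T'+1\le k$. Let its labels come from targets $F_1,\dots,F_t$, with types $v_1,\dots,v_t$ and good slots $u_1,\dots,u_t$. By Lemma 4 these slots have a common kernel $\kappa$, and the targets agree on $\kappa$.

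Suppose first that some pair of their common vertices over $\kappa$ is colored by a type. Then all $v_j$ equal that type. Lemma 4 with $E=E'=F_1$ gives $z_{u_j}(F_1)=z$ for all $j$. So all $t$ labels occur at $z$ in the realizable query $P_{F_1}$. By Lemma 2 they form a feasible set, a contradiction.

Otherwise, all $t$ slots belong to one index $A$:

- If $\kappa=\emptyset$, take $A=0$.
- If $\kappa=\{i\}$, take a line $A$ through $i$ with $v_1(i),\dots,v_t(i)\in K_A$. It exists because $t\le k$.
- If $|\kappa|\ge2$, no pair over $\kappa$ is colored by a type. By the definition of $\chi$, the positions in $\kappa$ are pairwise collinear, and their line $A$ satisfies $\kappa\subseteq A_{v_j}$ for all $j$.

In the last two cases the $\sigma^+$-sorts of the targets agree at each $i\in\kappa$. Hence $\psi'_A(v_j)$ is a constant $c$, and by (1) the test targets $E_{v_j,A}$ agree on $\kappa$. Both conclusions also hold in the first case, by the choice of $J^+$. By Lemma 4, the points $z_{u_j}(E_{v_j,A})$ all equal one point $z'$. By (2), all $t$ labels lie in the feasible set $\mu_{A,c}(z')$. This contradiction proves the claim.

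So $\mu$ is a list function. For every target $F$ of $G^+$, its error on $P_F$ is at most $\alpha/2+\alpha/2$. The corresponding predictor $g$ is therefore a valid first answer for all these inputs. Fixing $g_1=g$ leaves an $r$-round reduction that achieves loss $w^*-\epsilon$ on all targets of $G^+$. This contradicts the choice of $G^+$. ∎

*Proof of Theorem 2.* If $|J|\ge\beta M$, then $|J|\ge M_R(1)$, so $\sigma_J$ is $R$-hard. Let $G_J$ be a witness, and let $G$ and $\pi$ be given by Lemma 6.

Assign a $k$-set to each pair of vertices of $G$ as follows. A pair in positions $i,j$ with a type $v$ as its color gets a set containing $v(i)$ and $v(j)$, which is possible as $k\ge2$. A pair with color $1$ whose positions lie on a line $A$ gets $K_A$. All other pairs get arbitrary sets. By Definition 3 this assignment occurs in $\mathcal X$, so we may regard $G$ as a subset of $\mathcal X$. Every $\mathcal D_F$ is then $\mathcal H_{q,k}$-realizable.

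Suppose the reduction achieves loss $w^*-\epsilon$ with probability at least $\beta$ on each $\mathcal D_F$. By averaging, one of its deterministic components does so on a set $W$ of targets with $\pi(W)\ge\beta$. Then it does so on all targets of an embedded witness $G_J$, which is impossible. ∎

## A Missing proofs of Section 3

*Proof of Lemma 1.* There are finitely many infeasible sets. So we can choose $\alpha_0>0$ with $\min_a\max_{y\in K}w(a,y)>\theta+2\alpha_0$ for each of them, where $a$ ranges over $\Delta(\hat{\mathcal Y})$. The prediction $\frac1T\sum_tg_t(x)$ then shows that $\mu(x)$ is feasible.

Write $w_t=w(g_t(x),y)$. By Hoeffding's lemma,
$$\mathbb E_P\,e^{4\alpha_0\sum_tw_t}=\prod_t\mathbb E_{P_t}e^{4\alpha_0w_t}\le\exp\big(T(4\alpha_0(\theta+\alpha_0)+2\alpha_0^2)\big).$$
Markov's inequality gives $P[\sum_tw_t>T(\theta+2\alpha_0)]\le e^{-2\alpha_0^2T}$. ∎

*Proof of Lemma 2.* Since predictors are randomized and the loss is linear, we may take the learner to be deterministic. Apply Lemma 1 to the empirical distribution of the $d$ examples, with $T=\lceil\ln(2d)/(2\alpha_0^2)\rceil$. Each $P_t$ is realizable. So some sequence of $m(\alpha_0)$ sample points makes the learner output a suitable $g_t$.

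The resulting list function has empirical error below $1/d$, so it is consistent with the sample. It is determined by a sequence of $b=T\,m(\alpha_0)=O(\log d)$ sample points. By a union bound over index sequences, its error exceeds $\eta/2$ with probability at most $d^b(1-\eta/2)^{d-b}$. This is at most $\eta/2$ for large $d$. On unrealizable samples, the rule outputs empty lists.

Finally, suppose a concept contains $\{x\}\times K$ with $K$ infeasible. Every list function has error at least $1/|K|$ on the uniform distribution over this set. This contradicts the first part for small $\eta$. ∎

## B Missing proofs of Section 5

We use the following theorem.

**Structural Ramsey theorem [1, 22].** *Fix a finite relational language. For all finite linearly ordered structures $H,G$ and every $c$, there is a finite linearly ordered structure $G^*$ with the following property. Whenever the induced copies of $H$ in $G^*$ are split into $c$ classes, some induced copy of $G$ has all its copies of $H$ in one class.*

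An *ordered* $\sigma$-graph has a linear order on the vertices of each position. The *shape* of a tuple of vertices records their positions, sorts, colors, equalities and order. The theorem has the following consequence.

**(R)** *For every ordered $\sigma$-graph $G$ and every $c$ there is an ordered $\sigma$-graph $G^*$ with the following property. For every function from $2n$-tuples of vertices of $G^*$ to $[c]$, there is an embedded $G$ on which the function depends only on the shape.*

To derive (R), order the vertices of $G$ by position first. Apply the theorem successively to each substructure with at most $2n$ vertices, classifying a copy by the table of function values on its tuples. To turn the resulting structure into a $\sigma$-graph, delete the vertices that lack a unique position and sort, and recolor the pairs that lack a unique color. Also discard colors within a position and the order between positions. None of this affects the embedded copies of $G$.

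### B.1 Proof of Lemma 3

Draw all labels $v(i)$ independently from $p$. Fix a state with $|J|\ge M_0(N)$ and a map $a:\Omega\times[N]^L\to\hat{\mathcal Y}$. By Hoeffding's inequality,
$$\frac1{n|J|}\sum_{v\in J}\sum_{i\in\Omega}w\big(a(i,\psi_i(v)),v(i)\big)>w^*-\frac\epsilon2\tag{3}$$
fails with probability at most $e^{-\epsilon^2n|J|/2}$.

There are $|\hat{\mathcal Y}|^{nN^L}\le e^{\epsilon^2n|J|/4}$ maps $a$. Since $N\le M_0(N)\le M$, there are at most $M2^MM^{MLn/s}$ relevant states. The total failure probability is at most
$$M2^M\exp\big(n(ML\ln M)/s-\epsilon^2n/4\big),$$
which is below $1$ for large $s$. Fix labelings for which (3) always holds. By linearity it also holds for maps into $\Delta(\hat{\mathcal Y})$.

Given such a state, let $G$ contain a target of each type in $J$. Fix a finite $\epsilon/2$-net of $\Delta(\hat{\mathcal Y})$ in total variation, and take $G^*$ from (R). Round any predictor on $G^*$ to the net. On some embedded $G$, the rounded prediction depends only on position and sort. By (3), the original predictor has loss greater than $w^*-\epsilon$ on some target. A reduction with no rounds is a fixed predictor, so $G^*$ is a witness. ∎

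### B.2 Proof of Lemma 4

A *rule* assigns a subset of $[Q]^2$ to each shape of a pair of targets. In any ordered $\sigma$-graph it defines a relation: $(F,u)\sim(F',u')$ when $(u,u')$ lies in the set assigned to the shape of $(F,F')$. Call the rule *coherent* if this is an equivalence relation in every ordered $\sigma$-graph.

There are finitely many rules. Order $G$ arbitrarily. Add to it a pair of targets of each shape and, for each incoherent rule, a graph on which that rule fails. Let $G^*$ be given by (R) for this enlarged graph.

For each pair of targets $(F,F')$ in $G^*$, record their labels and the set $\{(u,u'):z_u(F)=z_{u'}(F')\}$. On an embedded copy of the enlarged graph, this record depends only on the shape. Taking $F=F'$ gives part 1. It also follows that equality of auxiliary points is described by a rule. This rule is coherent, since otherwise the copy would contain a graph on which equality is not an equivalence relation. We may therefore reason about $\sim$ in arbitrary ordered $\sigma$-graphs.

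Call position $i$ *free* for $(v,u)$ if $(F,u)\sim(\tilde F,u)$ for some targets $F,\tilde F$ of type $v$ that differ exactly at $i$. Up to swapping, all such pairs have the same shape, so the relation then holds for all of them. Let $\kappa(v,u)$ be the set of positions that are not free.

*(a) If $F,E$ have type $v$ and agree on $\kappa(v,u)$, then $(F,u)\sim(E,u)$.* For each free $i$, add a new vertex in position $i$ with sort $\psi_i(v)$. Join it to all old and new vertices in each position $j\ne i$ with color $\chi_v(i,j)$. Replace the free vertices of $F$ by the new ones, one at a time. Each step gives a target of type $v$ and preserves the equivalence class. Doing the same for $E$ leads to the same target.

Now assume $(F,u)\sim(F',u')$, with types $v,v'$. A *twin* of a vertex is a new vertex with the same position, sort and colors, placed immediately after it.

*(b) $F$ and $F'$ agree on $\kappa(v,u)$.* Suppose $F(i)\ne F'(i)$, and replace $F(i)$ by a twin to get $\tilde F$. The pairs $(\tilde F,F')$ and $(F,F')$ have the same shape. So $(\tilde F,u)\sim(F',u')\sim(F,u)$, and $i$ is free for $(v,u)$.

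*(c) The two kernels are equal.* Suppose $i$ is free for $(v',u')$, and replace $F'(i)$ by a twin to get $\tilde F'$. Then $(F,u)\sim(\tilde F',u')$ and $F(i)\ne\tilde F'(i)$. By (b), $i$ is free for $(v,u)$. The converse is symmetric. Call the common kernel $\kappa$.

*(d) If $E,E'$ have types $v,v'$ and agree on $\kappa$, then $(E,u)\sim(E',u')$.* Attach to the graph containing $E,E'$ a fresh pair with the shape of $(F,F')$, identifying its vertices over $\kappa$ with those of $E$. Sorts and colors match there, because $F$ and $E$ have the same type. Denote the attached pair again by $(F,F')$. By (a),
$$(E,u)\sim(F,u)\sim(F',u')\sim(E',u').$$
Statements (b), (c) and (d) give part 2. ∎

### B.3 Proof of Lemma 5

We split each measure into a part that is common to many types, where we use the learner, and a part that is rare, where a type can be given its own labels.

Let $\delta=\eta/10$, and let $d$ be given by Lemma 2 for error $\delta$. Put $\rho_0=1$, and for $0\le j<\lceil1/\delta\rceil$ put
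$$b_j=\lceil d\rho_j/\delta^2\rceil,\qquad N_j=(b_j|\mathcal Y'|)^d,\qquad f_j=2f(N_j),\qquad\rho_{j+1}=\rho_j+f_j/\delta .$$
Let $M^*$ be the largest of all $N_j$ and $f_j$.

Write $P_{v,A}(z)$ for the marginal on points, and $\mathbb E_v$ for the average over $J$. Let $\nu_A(z)=\mathbb E_vP_{v,A}(z)$, so that $\sum_A|\nu_A|\le1$. Indices with $\nu_A=0$ can be ignored. On the support of $\nu_A$, put $r_{v,A}(z)=P_{v,A}(z)/\nu_A(z)$. By the pigeonhole principle, some $j$ satisfies
$$\mathbb E_v\sum_AP_{v,A}\big[\rho_j<r_{v,A}(z)\le\rho_{j+1}\big]\le\delta.\tag{4}$$
Fix this $j$, and let $N'=N_j$.

**The common part.** This step combines rejection sampling, as in [17], with running a learner on all labelings, as in [19]. Let $P^\circ_{v,A}$ be the restriction of $P_{v,A}$ to $\{r_{v,A}\le\rho_j\}$. For each $A$, draw a pool of $b_j$ independent points from $\nu_A/|\nu_A|$. Run the rule of Lemma 2 on every labeled $d$-tuple from the pool. This gives list functions $\mu^\circ_{A,1},\dots,\mu^\circ_{A,N'}$. Let $\psi'_A(v)$ be the index of the best one for $P^\circ_{v,A}$.

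Suppose $|P^\circ_{v,A}|\ge\delta|\nu_A|$. Extend the pool to an infinite sequence. Accept each point $z$ with probability $P^\circ_{v,A}(z)/(\rho_j\nu_A(z))$, and label it according to $P^\circ_{v,A}$. The accepted examples are independent draws from the realizable distribution $P^\circ_{v,A}/|P^\circ_{v,A}|$. The acceptance rate is at least $\delta/\rho_j$. By Markov's inequality, the first $d$ accepted points lie in the pool with probability at least $1-\delta$. So the best list function errs on expected mass at most $2\delta|P^\circ_{v,A}|$.

For each $v$, the remaining indices have total common mass at most $\delta$. Hence we can fix pools for which
$$\mathbb E_v\sum_AP^\circ_{v,A}\big[y\notin\mu^\circ_{A,\psi'_A(v)}(z)\big]\le3\delta.\tag{5}$$

**The rare part.** Let $Z_{v,A}=\{z:r_{v,A}(z)>\rho_{j+1}\}$. Then $\sum_A\nu_A(Z_{v,A})\le1/\rho_{j+1}$ for each $v$. Choose a uniformly random $J''\subseteq J$ of size $f_j$.

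If $z\in Z_{v,A}$ for some $v\in J''$, pick one such $v$. For all $c$, let $\mu_{A,c}(z)$ be the set of labels that $P_{v,A}$ puts on $z$. This set is feasible by Lemma 2. At all other points let $\mu_{A,c}=\mu^\circ_{A,c}$.

Let $v$ be a random member of $J''$, so that $v$ is uniform on $J$. An error of $\mu_{A,\psi'_A(v)}$ on $P_{v,A}$ is counted in (4) or (5), unless it occurs in $Z_{v',A}$ for another $v'\in J''$. Summed over $A$, the expected mass of this last event is at most
$$(f_j-1)\,\frac{|J|}{|J|-1}\cdot\frac1{\rho_{j+1}}\le\frac{f_j}{\rho_{j+1}}\le\delta .$$
So for some $J''$, the total error averaged over its members is at most $5\delta$. At least half of its members have total error at most $10\delta=\eta$. They form $J'$. ∎

### B.4 Proof of Lemma 6

We use the Aldous–Hoover theorem [20, Chapter 7]. It concerns finite-valued random arrays $(\Xi_{\mathbf t})_{\mathbf t\in\mathbb N^\Omega}$ whose law is invariant under separate permutations of the indices in each coordinate. Every such array has the law of
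$$\Xi_{\mathbf t}=\Phi\big((\xi_{U,\mathbf t|_U})_{U\subseteq\Omega}\big),$$
where $\Phi$ is measurable and the variables $\xi$ are independent and uniform on $[0,1]$. We combine it with Lebesgue's density theorem, as in the proof of hypergraph removal in [15].

**A limit array.** A $\sigma_V$-graph has one sort and $M+1$ colors. Let $G_b$ have $b$ vertices in each position and independent uniform colors. Almost surely, as $b\to\infty$, the colors on any fixed number of sampled vertices converge in law to independent uniform colors. Fix such a sequence. For large $b$, let $\pi_b$ choose a uniform type and then a uniform target of that type. Suppose the conclusion fails for every $(G_b,\pi_b)$, and let $W_b$ be a counterexample.

Sample an infinite sequence of independent uniform vertices in each position of $G_b$. For $\mathbf t\in\mathbb N^\Omega$, let $\Xi_{\mathbf t}$ record the colors of the tuple indexed by $\mathbf t$, and whether it belongs to $W_b$. Pass to a subsequence along which these arrays converge in law. Represent the limit by a function $\Phi$ as above. In the limit, the colors of distinct pairs are independent and uniform.

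Two tuples that agree exactly on $\{i,j\}$ report the same color for that pair, and their remaining variables are independent. So this color is almost surely a function $\Phi_{ij}(\xi_\emptyset,\xi_i,\xi_j,\xi_{ij})$.

Moreover, it is uniform conditionally on $(\xi_\emptyset,\xi_i,\xi_j)$. To see this, let $\Delta(\xi_\emptyset,\xi_i,\xi_j)$ be the conditional probability of a given color minus $1/(M+1)$. The product of the centered indicators of that color around a four-cycle between positions $i$ and $j$ has mean zero. This mean is the expected fourth power of the Schatten 4-norm of the kernel $\Delta(\xi_\emptyset,\cdot,\cdot)$. Hence $\Delta=0$ almost everywhere.

**Coupling the types.** Draw independent uniform $\zeta_U$ for all $U\subseteq\Omega$ with $|U|\ne2$. For each pair $\{i,j\}$ and color $c$, independently draw $\zeta_{ij,c}$ uniformly subject to $\Phi_{ij}(\zeta_\emptyset,\zeta_i,\zeta_j,\zeta_{ij,c})=c$. For a type $v$, let $\zeta^v$ be the argument of $\Phi$ that uses $\zeta_{ij,\chi_v(i,j)}$ on pairs and $\zeta_U$ elsewhere.

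By the conditional uniformity just proved, $\zeta^v$ is distributed as a uniform argument conditioned on having the colors of type $v$. Let $J$ be the set of types for which $\Phi(\zeta^v)$ reports membership. Then $\mathbb E|J|/M=\lim\pi_b(W_b)\ge\beta$. So $|J|\ge\beta M$ with positive probability.

Each $\zeta^v$ has an absolutely continuous law, so it is almost surely a density point of its level set of $\Phi$. Likewise, each $(\zeta_\emptyset,\zeta_i,\zeta_j,\zeta_{ij,c})$ is almost surely a density point of $\Phi_{ij}^{-1}(c)$. Fix an outcome with all these properties and with $|J|\ge\beta M$.

**Finding $G_J$.** Number the vertices of $G_J$ in each position by $1,2,\dots$. A set of its vertices with distinct positions $U$ then indexes one variable $\xi$. Condition each of these finitely many variables to lie within $\tau$ of $\zeta_U$, or of $\zeta_{ij,c}$ in the case of a pair with color $c$. This event has positive probability.

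By the density properties and a union bound, the following holds with conditional probability tending to one as $\tau\to0$. Every pair has its color in $G_J$, and every target of $G_J$ is reported as a member.

This last event therefore has positive probability in the limit array. It involves finitely many entries, so its probability for $(G_b,W_b)$ is bounded away from zero along the subsequence, for large $b$. The probability that two of the relevant sampled vertices coincide tends to zero. Hence some $W_b$ contains all targets of an embedded $G_J$, a contradiction. ∎
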